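\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\T}{\top}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Med}{Med}
\DeclareMathOperator{\KL}{KL}

\title{Minimax Rates for Learning CNN Filters\\ via Stein's Method of Any Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The first layer of a convolutional neural network (CNN) applies a few filters to many image patches. Yang, Shi, Cao and Feng (2026) treat the later layers as an unknown link, and use the first-order Stein identity to estimate the span of $R$ filters of size $d$ acting on $p$ patches. We determine the minimax rate of this problem, for Stein identities of every fixed order $q$. At unit noise level, signal strength $\sigma$ and constant confidence, the rate is
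\[
\frac1\sigma\sqrt{\frac{Rd}{n}}+\frac{\sqrt{d\,(pR)^q}}{n\sigma^2}.
\]
The upper bound needs only second moments, has no logarithm of the dimensions, and is optimal in the confidence level. The lower bound holds for Gaussian images. For $q=1$, the sufficient sample size falls from $pd\log(pd)/\sigma^2$ to $(Rd+\sqrt{Rdp})/\sigma^2$, so filters can be learned from fewer images than there are patches in one image. Higher orders cover networks with global pooling, where the first-order identity reveals at most one filter. We also give a spectral estimator, which for $q=1$ attains the rate up to logarithms in polynomial time.
\end{abstract}

\section{Introduction}\label{sec:intro}

A CNN applies the same filters at every location of an image. The filters therefore have far fewer parameters than the image has pixels, and one may hope to learn them from a sample that is much too small for fitting the rest of the network. This matters whenever images are large and subjects are few.

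\citet{YSCF} give the problem a statistical form. They arrange $p$ non-overlapping patches of $d$ pixels as the rows of a matrix $X$ and assume $\EE(Y|X)=f(X\Theta)$, where $\Theta\in\RR^{d\times R}$ holds the filters and $f$ is unknown. They estimate $\Theta$ by a singular value decomposition (SVD) of the empirical correlation between $Y$ and the score of $X$. Their main result (Theorems 4.3 and 4.4 there) bounds the error, with probability $1-\delta$, by
\begin{equation}\label{eq:old}
\mathcal O\Big(\sqrt{\tfrac{Rd}{n}\log\tfrac{pd}{\delta}}\Big),\qquad\text{or by}\qquad
\mathcal O\Big(\sqrt{\tfrac{Rd}{n}\log\tfrac{p+d}{\delta}}\Big)\ \text{ after truncation.}
\end{equation}
It assumes that $Y$ and the entries of the score have moments of constant order, and that the $R$-th singular value $\sigma$ of the population correlation matrix is at least of order $\sqrt{p/R}$.

Three issues remain. First, for independent pixels these moment conditions imply $R\sigma^2=\mathcal O(1)$, so the signal condition can hold only for bounded $p$ (Section~\ref{sec:upper}). For general $\sigma$, the argument behind \eqref{eq:old} gives the error $\sigma^{-1}\sqrt{pd\log(pd/\delta)/n}$, which asks for more images than pixels. Second, optimality is argued by comparison with a known link, so the cost of not knowing the link is undetermined. Third, if the network pools symmetrically over exchangeable patches, the correlation matrix has rank at most one, and the result does not apply to $R\ge2$.

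We resolve these issues as follows.
\begin{itemize}
\item We construct an estimator from the scores of orders $1,\dots,q$ and bound its error for every $\sigma>0$ under second moment conditions alone (Theorem~\ref{thm:upper}). For $q=1$ and independent pixels, the required sample size grows like $\sqrt p$. Under the conditions of \eqref{eq:old}, the same estimator removes the logarithm of the dimensions.
\item We prove a lower bound that matches in $n,p,d,R,\sigma$ and $\delta$, for each fixed $q$ (Theorem~\ref{thm:lower}). It identifies when an unknown link slows down estimation, and by how much.
\item We give a polynomial-time estimator that loses only logarithms when $q=1$. The same holds for $q\ge2$ above an explicit sample size (Theorem~\ref{thm:spectral}).
\end{itemize}
Table~\ref{tab} compares the resulting sample sizes at first order.

\begin{table}[ht]
\centering
\caption{Order of $n\sigma^2$ for a small constant error, with $q=1$, standard Gaussian input, a response of unit scale and constant confidence.}\label{tab}
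\begin{tabular}{ll}
\toprule
Argument of \citet{YSCF} & $pd\log(pd)$\\
Low-rank estimation of the whole correlation matrix & $R(p+d)\log(p+d)$\\
This paper, sufficient and necessary & $Rd+\sqrt{Rdp}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related works}

One line of work estimates a structured index behind an unknown link \citep{PV,YBL}, often with the matrix truncation of \citet{Minsker}. Recently, \citet{LKL} estimated a rank-$R$ Stein matrix in a single-index model under finite variance, with squared error of order $R(p+d)\log((p+d)/\delta)/n$. Bounds of this kind concern the whole matrix and lead to the second row of Table~\ref{tab}. Our results extend to sample sizes at which that matrix cannot be estimated.

It is known in other models that the short side of a matrix is easier to learn than the long side. \citet{CZ} found the sharp rate for a low-rank matrix observed in i.i.d.\ sub-Gaussian noise. Our rate for $q=1$ has the same form as theirs, and our lower bound borrows their idea of a Gaussian prior on the long side. Related rates arise for subspaces shared by many regression tasks \citep{Niu,CCK}, where each observation belongs to one task. Here each response depends nonlinearly on all patches, the noise entries are dependent and heavy-tailed, and for $q\ge2$ the long side itself depends on $\Theta$.

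Higher-order scores were developed for learning by \citet{JSA}. For Gaussian multi-index models of bounded index dimension, \citet{DLB} use a U-statistic of unfolded Hermite tensors, and we use the same kind of unfolding. Our model has ambient dimension $pd$ and index dimension $pR$, for which their concentration bound at order $q$ asks for $n\gtrsim(pd)^{q/2}+pd(pR)^q$. They also transform the response and condition on directions already found, which can lower the order needed for a particular link. For a deep network with one filter per layer, \citet{OS} and \citet{Bruna} obtain spectral guarantees from the nearly rank-one tensor structure of the link. We assume no such structure.

Section~\ref{sec:model} sets up the model and the estimators, Section~\ref{sec:theory} states the guarantees, and Section~\ref{sec:disc} discusses their limits. All proofs are in the Supplementary Material.

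\medskip
\noindent\textit{Notations.}
We write $\ip{\cdot}{\cdot}$, $\|\cdot\|_F$, $\|\cdot\|_{\op}$ and $\sigma_R(\cdot)$ for the entrywise inner product, the Frobenius norm, the operator norm and the $R$-th singular value. The set of $d\times R$ matrices with orthonormal columns is $\OO_{d,R}$, and $a\wedge b=\min(a,b)$. Constants $C,c>0$ are absolute, constants $C_q,c_q>0$ depend only on $q$, and all may change from line to line. For a confidence parameter $\delta\in(0,1/2]$, we put
\[
k=Rd+\log(1/\delta).
\]

\section{The index model and Stein estimators of any order}\label{sec:model}

\subsection{The model and its Stein identities}

We observe $n$ i.i.d.\ copies of $(X,Y)\in\RR^{p\times d}\times\RR$ such that
\begin{equation}\label{eq:model}
\EE(Y|X)=f(X\Theta),\qquad \Theta\in\OO_{d,R}.
\end{equation}
The link $f:\RR^{p\times R}\to\RR$ is measurable and unknown, while $R$ and the density $P$ of $X$ are known. Only the span of $\Theta$ can be identified. As in \citet{YSCF}, the loss is
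\[
\dist(\Theta,\Theta')=\min_{H\in\OO_{R,R}}\|\Theta-\Theta'H\|_F .
\]
Fix an order $q\ge1$. Throughout, we assume that $P$ is $q$ times continuously differentiable on $\RR^{p\times d}$, with integrable partial derivatives of orders up to $q$.

\begin{definition}
The score of order $j$ is the tensor $(-1)^j\nabla^jP(X)/P(X)$, indexed by $j$ pairs $(i_1,l_1),\dots,(i_j,l_j)\in[p]\times[d]$. Let $S_j(X)$ be its unfolding into a $p(pd)^{j-1}\times d$ matrix with column index $l_1$. Let $S(X)$ be the vertical stack of $S_j(X)/\sqrt{(j-1)!}$ for $j=1,\dots,q$. We put
\[
W=YS(X),\qquad A=\EE W .
\]
\end{definition}

Two dimensions will appear:
\[
N=p\sum_{j=0}^{q-1}(pd)^j,\qquad m=p\sum_{j=0}^{q-1}(pR)^j .
\]
The matrix $W$ has size $N\times d$. Let $J(\Theta)\in\OO_{N,m}$ be block diagonal with blocks $I_p\otimes(I_p\otimes\Theta)^{\otimes(j-1)}$, and let $\Pi(\Theta)=J(\Theta)J(\Theta)^\T$. For $q=1$, $S$ is the usual score, $N=m=p$, and $\Pi(\Theta)=I_p$.

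\begin{lemma}\label{lem:stein}
Under \eqref{eq:model}, if $\EE\|W\|_F<\infty$, then $A=\Pi(\Theta)\,A\,\Theta\Theta^\T$.
\end{lemma}

Thus the rows of $A$ lie in the span of the filters, and its columns lie in an $m$-dimensional space determined by the filters. No smoothness of $f$ is needed.

\subsection{Filter estimation by sample splitting}\label{sec:est}

By Lemma~\ref{lem:stein}, $\ip AV=0$ whenever $V\Theta=0$. A candidate $\Theta'$ is therefore refuted by any matrix $V$ with $V\Theta'=0$ that is detectably correlated with $A$. Half of the data can supply a matrix that is weakly correlated with $A$ long before it can estimate $A$. The other half then only has to examine a family with $\mathcal O(Rd)$ continuous parameters.

Let $K_1=Rd+\lceil8\log(3/\delta)\rceil$. Let $K_2$ be the smallest odd integer exceeding $C_0K_1$, where $C_0$ is a large constant that depends only on $q$.

\begin{itemize}
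\item[\textbf{Step 1.}] \textbf{Form block means.} From the first half of $W_1,\dots,W_n$, take $K_1$ disjoint blocks of size $\lfloor n/(2K_1)\rfloor$, with means $T_1,\dots,T_{K_1}$. From the second half, take $K_2$ disjoint blocks of size $\lfloor n/(2K_2)\rfloor$, with means $\bar W_1,\dots,\bar W_{K_2}$.
\item[\textbf{Step 2.}] \textbf{Build test matrices.} With $T_{\mathcal I}=|\mathcal I|^{-1}\sum_{l\in\mathcal I}T_l$, let
\[
\mathcal V=\big\{\Pi(\Theta'')\,T_{\mathcal I}\,B_1B_2^\T:\ \emptyset\ne\mathcal I\subseteq[K_1],\ \Theta''\in\OO_{d,R},\ B_1,B_2\in\RR^{d\times R}\big\}.
\]
\item[\textbf{Step 3.}] \textbf{Score the candidates.} With $0/0=0$, let
\[
\mathcal L(\Theta')=\sup_{V\in\mathcal V}\frac{\big|\Med_{j}\ip{\bar W_j}{V(I-\Theta'\Theta'^\T)}\big|}{\|V(I-\Theta'\Theta'^\T)\|_F}.
\]
If $n<2K_2$, skip these steps and put $\mathcal L=0$.
\end{itemize}

Minimizing $\mathcal L$ already gives the minimax rate. We add a second criterion to cover very strongly correlated scores as well. Let $\hat A$ be the mean estimator of \citet{LM}, applied to $W_1,\dots,W_n$ at level $\delta/3$. For a weight $\omega\ge0$, define
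\begin{equation}\label{eq:est}
\hat\Theta\in\mathop{\arg\min}_{\Theta'\in\OO_{d,R}}\ \max\big\{\mathcal L(\Theta'),\ \omega\|\hat A(I-\Theta'\Theta'^\T)\|_F\big\}.
\end{equation}
The objective is lower semicontinuous in $\Theta'$ and semialgebraic in its inputs, so a measurable minimizer exists.

\subsection{The truncated spectral form}\label{sec:spec}

We do not know how to solve \eqref{eq:est} efficiently, but the same idea has a spectral version. Let $\ell=\log(40(N+d))$, and let $\kappa$ be the moment bound of Assumption~\ref{as:moment} below. The \emph{truncated mean} of $\nu$ matrices $W_i'$ of size $a\times d$ is
\begin{equation}\label{eq:trunc}
\frac1\nu\sum_{i=1}^{\nu}W'_i\,\mathbf 1\big\{\|W'_i\|_F^2\le\kappa(a+d)\nu/\ell\big\}.
\end{equation}

One \emph{run} uses $2\nu$ observations. It computes the truncated mean $T$ of the first $\nu$ matrices $W_i$, and a matrix $O\in\OO_{N,N\wedge d}$ whose range contains that of $T$. It then returns the top $R$ right singular vectors of the truncated mean of $O^\T W_i$ over the other $\nu$ observations.

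We make $g=\lceil8\log(1/\delta)\rceil$ runs on disjoint data, with $\nu=\lfloor n/(2g)\rfloor$. Following \citet{HS}, we let $\tilde\Theta$ be the output at the center of the smallest $\dist$-ball that contains more than half of the outputs. If $n<2g$, then $\tilde\Theta$ is arbitrary. Given the $W_i$, the cost is polynomial in $n$, $N$ and $d$.

\section{Theoretical guarantees}\label{sec:theory}

\subsection{The upper bound}\label{sec:upper}

\begin{assumption}\label{as:moment}
There are $\kappa,\tau>0$ such that $\EE\ip WV^2\le\kappa\|V\|_F^2$ for all $V\in\RR^{N\times d}$, and $\EE\|W\|_F^2\le\tau^2$.
\end{assumption}

The second inequality always holds with $\tau^2=\kappa Nd$. The noise $Y-f(X\Theta)$ may depend on $X$, and $W$ need have no moment beyond the second.

\begin{assumption}\label{as:signal}
There is $\sigma>0$ such that $\sigma_R(A)\ge\sigma$.
\end{assumption}

No scaling of $\sigma$ is prescribed, and the estimators do not use its value. In standard designs $\kappa$ is free of the dimensions. For Gaussian input, every link that really uses $R$ filters is covered at some order.

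\begin{proposition}\label{prop:ex}
Suppose \eqref{eq:model} holds and $\EE Y^4\le M_4$.
\begin{itemize}
\item[(i)] If $q=1$, the entries of $X$ are independent, and each entry of $S(X)$ has fourth moment at most $M_4$, then one may take $\kappa=\sqrt3M_4$.
\item[(ii)] If $X$ has i.i.d.\ $\mathcal N(0,1)$ entries, then one may take $\kappa=q3^q\sqrt{M_4}$. Moreover $\sigma_R(A)>0$ for some $q$, unless \eqref{eq:model} also holds with $R-1$ filters.
\end{itemize}
\end{proposition}

\begin{theorem}\label{thm:upper}
Suppose \eqref{eq:model} and Assumptions~\ref{as:moment} and~\ref{as:signal} hold. Let $\omega^2=\kappa k/(\tau^2+\kappa\log(1/\delta))$. Then, with probability at least $1-\delta$, both of the following hold:
\begin{align}
\dist(\Theta,\hat\Theta)\wedge1&\le C_q\bigg(\frac1\sigma\sqrt{\frac{\kappa k}{n}}+\frac{\kappa\sqrt{mk}}{n\sigma^2}\bigg),\label{eq:a}\\
\dist(\Theta,\hat\Theta)&\le \frac{C_q}{\sigma}\sqrt{\frac{\tau^2+\kappa\log(1/\delta)}{n}}.\label{eq:b}
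\end{align}
The bound \eqref{eq:a} also holds for $\omega=0$, in which case the estimator uses neither $\kappa$ nor $\tau$.
\end{theorem}

Theorem~\ref{thm:upper} improves \eqref{eq:old} in three ways.

First, take the conditions of Theorem 4.4 of \citet{YSCF}, which are implied by those of their Theorem 4.3. There $q=1$, the response and the score entries have fourth moments at most $M_4=\mathcal O(1)$, and $\sigma^2\ge cp/R$. By Cauchy--Schwarz we may take $\kappa=\tau^2=M_4pd$. Then \eqref{eq:b} gives
\[
\dist(\Theta,\hat\Theta)=\mathcal O\Big(\sqrt{Rd\log(1/\delta)/n}\Big).
\]

Second, \eqref{eq:a} covers large images with independent pixels, which those conditions exclude. Indeed $\|A\|_F^2=\EE\ip WA\le\sqrt\kappa\|A\|_F$, so
\begin{equation}\label{eq:bessel}
R\sigma^2\le\|A\|_F^2\le\kappa .
\end{equation}
In the setting of Proposition~\ref{prop:ex}(i), the condition $\sigma^2\ge cp/R$ therefore forces $p\le\sqrt3M_4/c$. In contrast, \eqref{eq:a} applies for all $p$. For one filter and constant $\sigma,\kappa,\delta$, it gives $\sqrt{d/n}+\sqrt{pd}/n$ where the earlier argument gives $\sqrt{pd\log(pd)/n}$.

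Third, the theorem handles pooling. Take standard Gaussian input and the average-pooled ReLU network
\[
f(Z)=(pR)^{-1/2}\sum_{i,r}\big\{\max(Z_{ir},0)-(2\pi)^{-1/2}\big\}.
\]
All rows of $\EE[YS_1(X)]$ are equal, so this matrix has rank one. The entries of $\EE[YS_2(X)]$ are $(2\pi pR)^{-1/2}\mathbf 1\{i_1=i_2\}(\Theta\Theta^\T)_{l_1l_2}$. Hence Assumption~\ref{as:signal} holds at $q=2$ with $\sigma^2=1/(2\pi R)$.

\subsection{The matching lower bound}

Let $\mathcal P_q(\sigma)$ be the set of models in which $X$ has i.i.d.\ $\mathcal N(0,1)$ entries and
\[
Y=f(X\Theta)+\epsilon,\qquad \EE f(X\Theta)^4\le1,\qquad\sigma_R(A)\ge\sigma,
\]
with $\epsilon\sim\mathcal N(0,1)$ independent of $X$. On this class $\kappa\le C_q$, by Proposition~\ref{prop:ex}(ii). By \eqref{eq:bessel}, the class is empty unless $\sigma^2\le C_q/R$.

\begin{theorem}\label{thm:lower}
Let $d\ge2R$, $p\ge\max(q,R)$, $0<\sigma^2\le c_q/R$ and $\delta\le1/16$. For every $n$ and every estimator $\Theta^*$,
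\[
\sup_{\mathcal P_q(\sigma)}\PP\bigg\{\dist(\Theta,\Theta^*)\ge c_q\bigg[1\wedge\bigg(\frac1\sigma\sqrt{\frac kn}+\frac{\sqrt{mk}}{n\sigma^2}\bigg)\bigg]\bigg\}\ge\delta .
\]
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the minimax rate for the loss $\dist\wedge1$. Up to factors depending only on $q$, the sample size needed for error $\varepsilon\le c_q$ with confidence $1-\delta$ is
\[
\frac{Rd+\log(1/\delta)}{\sigma^2\varepsilon^2}+\frac{\sqrt{p^qR^{q-1}\{Rd+\log(1/\delta)\}}}{\sigma^2\varepsilon}.
\]
The first term of the rate is already present for a known linear link. It dominates exactly when $n\sigma^2\ge m$. Below that point, and while the error is still small, the unknown link costs a factor $\sqrt{m/(n\sigma^2)}$. Since Theorem~\ref{thm:lower} covers all estimators, neither transforming the response nor training the full network avoids this cost in the worst case.

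\subsection{Guarantees for the spectral form}

\begin{theorem}\label{thm:spectral}
Suppose \eqref{eq:model} and Assumptions~\ref{as:moment} and~\ref{as:signal} hold, and put $n'=n/(\ell\log(1/\delta))$. With probability at least $1-\delta$,
\begin{equation}\label{eq:spec}
\dist(\Theta,\tilde\Theta)\wedge1\le C\bigg(\frac1\sigma\sqrt{\frac{\kappa Rd}{n'}}+\frac{\kappa\sqrt{NRd}}{n'\sigma^2}\bigg).
\end{equation}
Suppose further that $\Theta_0\in\OO_{d,R}$ is independent of the sample and $\dist(\Theta,\Theta_0)\le1/2$. Then the same procedure applied to the matrices $J(\Theta_0)^\T W_i$ satisfies \eqref{eq:spec} with $m$ in place of $N$ and $C_q$ in place of $C$.
\end{theorem}

For $q=1$ we have $N=m$, so $\tilde\Theta$ is minimax optimal up to logarithms at every sample size. For $q\ge2$, one can compute $\Theta_0$ from half of the data. The second statement then gives the minimax rate up to logarithms once $n'\sigma^2\ge C\kappa(Rd+\sqrt{NRd})$.

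\section{Discussions}\label{sec:disc}

We have found how many images are needed to learn the first-layer filters of a CNN when the later layers are arbitrary. The pixels per patch enter only through $Rd$, at every order. The patches enter through the square root of the number of relevant Stein coefficients of the link.

Some questions remain open. The estimator without logarithms is not known to be efficiently computable. For $q\ge2$, our polynomial-time initialization involves $\sqrt N$ where the minimax rate involves $\sqrt m$, and we do not know whether this factor of order $(d/R)^{(q-1)/2}$ is necessary. Finally, like the theorems they improve, our results assume a known score and non-overlapping patches. They do not address the plug-in estimator for an unknown covariance studied by \citet{YSCF}.

\clearpage
\section*{Supplementary Material}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
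\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}

\section{Proofs}

For $\Theta,\Theta'\in\OO_{d,R}$, put
\[
s(\Theta,\Theta')=\|\Theta^\T(I-\Theta'\Theta'^\T)\|_F=\|\Theta\Theta^\T-\Theta'\Theta'^\T\|_F/\sqrt2 .
\]
In terms of the principal angles, $s^2=\sum_r\sin^2\theta_r$ and $\dist^2=2\sum_r(1-\cos\theta_r)$. Hence
\begin{equation}\label{eq:sin}
s\le\dist\le\sqrt2\,s .
\end{equation}
We also use Gaussian hypercontractivity \citep[Chapter 5]{Janson}: a polynomial $h$ of degree at most $q$ in Gaussian variables satisfies $\|h\|_{L^4}\le3^{q/2}\|h\|_{L^2}$.

\subsection{Proof of Lemma~\ref{lem:stein}}

The gradient of a $C^1$ function vanishes almost everywhere on its zero set. Applying this repeatedly, the derivatives of $P$ up to order $q$ vanish almost everywhere on $\{P=0\}$. So $\EE[YS_j(X)]$ is the unfolding of the symmetric multilinear form
\[
\mathcal A_j(H_1,\dots,H_j)=(-1)^j\int f(X\Theta)\,D_{H_1}\cdots D_{H_j}P(X)\,dX ,
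\]
where $D_H$ is the derivative in the direction $H\in\RR^{p\times d}$. The integral converges absolutely, because $|f(X\Theta)|\le\EE(|Y|\mid X)$.

Suppose $H_1\ne0$ and $H_1\Theta=0$, and let $u=D_{H_2}\cdots D_{H_j}P$. On almost every line parallel to $H_1$, both $u$ and $D_{H_1}u$ are integrable. On such a line $u$ tends to zero at both ends, so $D_{H_1}u$ integrates to zero. Since $f(X\Theta)$ is constant on the line, Fubini's theorem gives $\mathcal A_j(H_1,\dots,H_j)=0$. By symmetry and multilinearity, for arbitrary directions,
\[
\mathcal A_j(H_1,\dots,H_j)=\mathcal A_j(H_1\Theta\Theta^\T,\dots,H_j\Theta\Theta^\T).
\]
Unfolding this identity gives the lemma. \qed

\subsection{Proof of Proposition~\ref{prop:ex}}

Let $\|V\|_F=1$. By Cauchy--Schwarz, $\EE\ip WV^2\le\sqrt{M_4}\,\|\ip{S(X)}V\|_{L^4}^2$.

(i) The entries of $S(X)$ are independent and centered. Expanding the fourth power gives $\EE\ip{S(X)}V^4\le3M_4$.

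(ii) The scores are the Hermite tensors. Different orders are orthogonal, and $\EE\ip{S_j(X)}{V_j}^2\le j!\|V_j\|_F^2$. Thus $\EE\ip{S(X)}V^2\le q$, and hypercontractivity gives the stated $\kappa$.

The spaces $\{a\in\RR^R:A\Theta a=0\}$ decrease with $q$. If $\sigma_R(A)=0$ for all $q$, they contain a common unit vector $a$. Every $\mathcal A_j$ then vanishes when one argument has the form $w(\Theta a)^\T$ with $w\in\RR^p$. So every term in the Hermite expansion of $f(X\Theta)$ is a function of $X\Theta(I-aa^\T)$. The same is true of their $L^2$ sum, and $R-1$ filters suffice. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We need three lemmas. The first shows that a noisy copy $M+E$ of $M=A\Theta$ yields good test matrices. The noise may be much larger than the signal, provided it is small within the range of $M$.

\begin{lemma}\label{lem:cert}
Let $A=M\Theta^\T$ with $\sigma_R(M)\ge\sigma$, and let the columns of $U$ be an orthonormal basis of the range of $M$. Let $E$ satisfy $\|U^\T E\|_{\op}\le\sigma/2$, and let $\Theta'\in\OO_{d,R}$. Suppose that $\ip AV\le\eta\|V\|_F$ for all
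\[
V=(M+E)H\Theta^\T(I-\Theta'\Theta'^\T),\qquad H\in\RR^{R\times R}.
\]
Then $\dist(\Theta,\Theta')\le\sqrt2\,\eta\,(1/\sigma+2\|E\|_{\op}/\sigma^2)$.
\end{lemma}

\begin{proof}
Write $M=U\Lambda$ and $\Gamma=\Lambda+U^\T E$. Then $\|\Lambda^{-1}\|_{\op}\le1/\sigma$ and $\|\Gamma^{-1}\|_{\op}\le2/\sigma$. Put
\[
F=(M+E)\Gamma^{-1}\Lambda^{-\T}=\big\{U+(I-UU^\T)E\Gamma^{-1}\big\}\Lambda^{-\T}.
\]
We have $M^\T F=I_R$ and $\|F\|_{\op}\le1/\sigma+2\|E\|_{\op}/\sigma^2$. Take $V=F\Theta^\T(I-\Theta'\Theta'^\T)$ and $s=s(\Theta,\Theta')$. Then
\[
\ip AV=\tr\{\Theta\Theta^\T(I-\Theta'\Theta'^\T)\}=s^2,\qquad\|V\|_F\le\|F\|_{\op}\,s .
\]
Hence $s\le\eta\|F\|_{\op}$, and \eqref{eq:sin} finishes the proof.
\end{proof}

The second lemma finds a set of blocks whose average has noise of this kind. Only its existence matters, since $\mathcal V$ includes all sets of blocks. The potential argument is in the spirit of \citet{Blackwell} and \citet{BSS}.

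\begin{lemma}\label{lem:select}
Let $K\ge R^2$, and let $\xi_1,\dots,\xi_K$ be independent centered $m\times R$ matrices with $\EE\ip{\xi_l}V^2\le v^2\|V\|_F^2$ for all $V$. Fix $U\in\OO_{m,R}$. With probability at least $1-e^{-K/8}$, there is a nonempty $\mathcal I\subseteq[K]$ whose average $\xi_{\mathcal I}$ satisfies
\[
\|U^\T\xi_{\mathcal I}\|_F\le32v,\qquad\|\xi_{\mathcal I}\|_{\op}\le v\big(96+28\sqrt{m/K}\big).
\]
\end{lemma}

\begin{proof}
By scaling, let $v=1$. Put $b=24K+7\sqrt{Km}$ and $\lambda=8b+16m$, so that $3K\lambda\le b^2$. We inspect the matrices in order. Suppose $j$ have been accepted so far, with sum $G$. Let $D=(G^\T G-j\lambda I)_+$ be the positive part. Accept the next matrix $\xi$ if all six of the following inequalities hold:
\begin{align*}
\ip{GD}{\xi}&\le4\|GD\|_F, & \|\xi D^{1/2}\|_F^2&\le16m\tr D,\\
\|G^\T\xi\|_F^2&\le16R\|G\|_F^2, & \|\xi\|_F^2&\le16mR,\\
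\ip{U^\T G}{U^\T\xi}&\le4\|U^\T G\|_F, & \|U^\T\xi\|_F^2&\le16R^2 .
\end{align*}
Given the past, each fails with probability at most $1/16$. For the two linear conditions this is Chebyshev's inequality. For the other four it is Markov's inequality, after applying the moment bound to each entry. So each matrix is accepted with conditional probability at least $1/2$. By the Azuma--Hoeffding inequality, the accepted set $\mathcal I$ has size at least $K/4$ with probability at least $1-e^{-K/8}$. It remains to show that $\|U^\T G\|_F\le8K$ and $\|G\|_{\op}\le b$ throughout.

By the last two conditions, an acceptance gives
\[
\|U^\T(G+\xi)\|_F^2\le(\|U^\T G\|_F+4)^2+16R^2 .
\]
Induction yields $\|U^\T G\|_F\le4j+4R\sqrt j\le8K$.

Next we prove by induction on $j$ that $\|G\|_{\op}\le b$ and $\|D\|_F^2\le4jR^2\lambda^2$. Both hold at $j=0$. An acceptance changes $G^\T G-j\lambda I$ by
\[
\Delta=G^\T\xi+\xi^\T G+\xi^\T\xi-\lambda I .
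\]
We have $\|GD\|_F\le b\tr D$ and $\|G\|_F\le\sqrt R\,b$. The first four conditions therefore give
\[
\ip D\Delta\le(8b+16m-\lambda)\tr D=0,\qquad
\|\Delta\|_F\le8Rb+16mR+\sqrt R\lambda\le2R\lambda .
\]
The Frobenius norm of the positive part of a symmetric matrix is its distance to the negative semidefinite cone. Since $G^\T G-j\lambda I-D$ lies in that cone, the new positive part $D'$ satisfies
\[
\|D'\|_F^2\le\|D+\Delta\|_F^2\le4(j+1)R^2\lambda^2 .
\]
Finally, $\|G+\xi\|_{\op}^2\le K\lambda+2R\sqrt K\lambda\le3K\lambda\le b^2$, which completes the induction.
\end{proof}

The third lemma controls the second half of the sample. It uses the Vapnik--Chervonenkis approach to medians of means of \citet{Dep}.

\begin{lemma}\label{lem:mom}
Let $n\ge2K_2$ and $\eta_0=4\sqrt{\kappa K_2/n}$. With probability at least $1-\delta/3$,
\[
\big|\Med_j\ip{\bar W_j}V-\ip AV\big|\le\eta_0\|V\|_F\qquad\text{for all }V\in\mathcal V .
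\]
\end{lemma}

\begin{proof}
Condition on the first half, which fixes $\mathcal V$. Let $\mathcal B_V=\{\zeta:\ip\zeta V^2>\eta_0^2\|V\|_F^2\}$. Each block has at least $n/(4K_2)$ observations, so Chebyshev's inequality gives $\PP(\bar W_j-A\in\mathcal B_V)\le1/4$.

For fixed $\mathcal I$ and $\zeta$, membership in $\mathcal B_V$ is decided by the sign of a polynomial of degree at most $4q$ in the $3Rd$ entries of $(\Theta'',B_1,B_2)$. Warren's bound states that $K$ polynomials of degree at most $t$ in $r\le K$ variables take at most $(8etK/r)^r$ sign vectors \citep{GJ}. Write $K_2=aK_1$. The function $r\mapsto(32eqK_2/r)^r$ increases up to $r=32qK_2$, and $3Rd\le3K_1$. So the sets $\mathcal B_V$ cut out at most
\[
\mathfrak s=2^{K_1}(11eqa)^{3K_1}
\]
subsets of any $K_2$ points.

By the Vapnik--Chervonenkis inequality \citep[Theorem 12.5]{DGL}, the probability that some empirical frequency differs from its mean by more than $\varepsilon$ is at most $8\mathfrak s\,e^{-K_2\varepsilon^2/32}$. Take $\varepsilon=1/5$. Since $a\ge C_0$, this is at most $e^{-K_1}\le\delta/3$ when $C_0$ is large enough. Outside this event, for every $V\in\mathcal V$, more than half of the blocks satisfy $|\ip{\bar W_j-A}V|\le\eta_0\|V\|_F$. So does the median.
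\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
For a random vector with covariance $\Sigma$, the estimator of \citet{LM} at level $\delta'$ has Euclidean error at most $C\sqrt{(\tr\Sigma+\|\Sigma\|_{\op}\log(2/\delta'))/n}$, with probability at least $1-\delta'$. Thus, with probability at least $1-\delta/3$,
\begin{equation}\label{eq:LM}
\|\hat A-A\|_F\le Cr_0,\qquad r_0=\sqrt{(\tau^2+\kappa\log(1/\delta))/n}.
\end{equation}
If $n\le C\log(1/\delta)$ is too small to form that estimator, we take $\hat A=0$, and \eqref{eq:LM} follows from \eqref{eq:bessel}. We work on this event and, if $n\ge2K_2$, on the event of Lemma~\ref{lem:mom}.

The family $\mathcal V$ is closed under right multiplication by $d\times d$ matrices, and $A(I-\Theta\Theta^\T)=0$. Hence $\mathcal L(\Theta)\le4\sqrt{\kappa K_2/n}$. Also $\omega\|\hat A(I-\Theta\Theta^\T)\|_F\le C\omega r_0\le C\sqrt{\kappa k/n}$. As $K_2\le C_qk$, minimality of $\hat\Theta$ gives
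\begin{equation}\label{eq:obj}
\max\big\{\mathcal L(\hat\Theta),\ \omega\|\hat A(I-\hat\Theta\hat\Theta^\T)\|_F\big\}\le C_q\sqrt{\kappa k/n}.
\end{equation}
This holds for the stated $\omega$ and for $\omega=0$.

For the stated $\omega$, \eqref{eq:LM} and \eqref{eq:obj} give
\[
\sigma\,s(\Theta,\hat\Theta)\le\|A(I-\hat\Theta\hat\Theta^\T)\|_F\le C_qr_0 ,
\]
which proves \eqref{eq:b}.

To prove \eqref{eq:a}, put $x=\sigma^{-1}\sqrt{\kappa k/n}$. We may assume that $x$ is below a small constant $c_q$, since otherwise \eqref{eq:a} is trivial. By \eqref{eq:bessel}, this ensures $n\ge2K_2$. Let $J=J(\Theta)$ and $M=A\Theta$, and let $U$ be as in Lemma~\ref{lem:cert}. By Lemma~\ref{lem:stein}, $A=M\Theta^\T$ and $J^\T U\in\OO_{m,R}$.

Apply Lemma~\ref{lem:select} to $\xi_l=J^\T(T_l-A)\Theta$ and $J^\T U$, with $K=K_1\ge R^2$ and $v^2=4\kappa K_1/n$. With probability at least $1-\delta/3$, there is a set $\mathcal I$ for which $E=J\xi_{\mathcal I}$ satisfies
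\[
\|U^\T E\|_{\op}\le Cx\sigma\le\sigma/2,\qquad\|E\|_{\op}\le Cx\sigma+C\sqrt{\kappa m/n}.
\]
Since $M+E=\Pi(\Theta)T_{\mathcal I}\Theta$, every matrix $V=(M+E)H\Theta^\T(I-\hat\Theta\hat\Theta^\T)$ belongs to $\mathcal V$ and satisfies $V\hat\Theta=0$. For these matrices, Lemma~\ref{lem:mom} and \eqref{eq:obj} give
\[
\ip AV\le\{\mathcal L(\hat\Theta)+\eta_0\}\|V\|_F\le C_q\,x\sigma\|V\|_F .
\]
Lemma~\ref{lem:cert} now yields
\[
\dist(\Theta,\hat\Theta)\le C_q\,x\Big(1+x+\sigma^{-1}\sqrt{\kappa m/n}\Big).
\]
As $x\le1$, this is \eqref{eq:a}. The three events used have total failure probability at most $\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We first construct a local packing, with the embedding used by \citet{VL}.

\begin{lemma}\label{lem:pack}
Let $d\ge2R$ and $0<h\le1/2$. There are $\Theta_1,\dots,\Theta_L\in\OO_{d,R}$ with $\log L\ge Rd/48$ such that, for $a\ne b$,
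\[
0.8h\le\dist(\Theta_a,\Theta_b)\le\|\Theta_a-\Theta_b\|_F\le2h .
\]
\end{lemma}

\begin{proof}
Let $d'=d-R\ge R$. Write a standard Gaussian $d'\times R$ matrix in polar form $BH$. Then $B$ is uniform on $\OO_{d',R}$ and independent of $H$, and $\EE H=\alpha I$ for some $\alpha>0$. We have $\EE\tr H^2=d'R$ and $\EE\tr H^4=d'R(d'+R+1)\le3d'^2R$. H\"older's inequality gives
\[
\alpha R\ge(\EE\tr H^2)^{3/2}(\EE\tr H^4)^{-1/2}\ge R\sqrt{d'/3}.
\]
For fixed $B'\in\OO_{d',R}$, Jensen's inequality gives $\EE e^{t\alpha\ip B{B'}}\le\EE e^{t\ip{BH}{B'}}=e^{t^2R/2}$. Hence $\PP(\ip B{B'}\ge R/2)\le e^{-d'R/24}$.

Take a maximal family $B_1,\dots,B_L\in\OO_{d',R}$ with pairwise inner products below $R/2$. By maximality and a union bound, $L\ge e^{d'R/24}$. Also $R\le\|B_a-B_b\|_F^2\le4R$. Put
\[
\Theta_a=\begin{pmatrix}\sqrt{1-h^2/R}\;I_R\\ (h/\sqrt R)\,B_a\end{pmatrix}.
\]
Then $\|\Theta_a-\Theta_b\|_F\le2h$. The off-diagonal blocks of $\Theta_a\Theta_a^\T-\Theta_b\Theta_b^\T$ give $s(\Theta_a,\Theta_b)^2\ge3h^2/4$, and \eqref{eq:sin} applies.
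\end{proof}

\begin{lemma}\label{lem:test}
Take the packing above and $\delta\le1/16$. Let $f$ be a random link such that, for each $a$, the model $(f,\Theta_a)$ lies in $\mathcal P_q(\sigma)$ with probability at least $1-\delta$. Let $Q_a$ be the law of the whole sample under $\Theta_a$, averaged over $f$. If $\KL(Q_a\|Q_b)<k/60$ for all $a,b$, then every estimator satisfies
\[
\sup_{\mathcal P_q(\sigma)}\PP\{\dist(\Theta,\Theta^*)\ge0.4h\}\ge\delta .
\]
\end{lemma}

\begin{proof}
Suppose not, and let $\psi$ be the index of the packing point nearest to $\Theta^*$. Then $Q_a(\psi\ne a)\le2\delta\le1/8$ for all $a$. Since $L\ge2$, some $b\ne1$ has $Q_1(\psi=b)\le2\delta/(L-1)\le4\delta/L$. Data processing for the event $\{\psi=b\}$ gives
\[
\KL(Q_b\|Q_1)\ge\frac78\log\frac{L}{4\delta}-\log2\ge\frac78\log L+\frac3{16}\log\frac1\delta\ge\frac k{60},
\]
a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
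Put $x=\sigma^{-1}\sqrt{k/n}$ and $y=\sqrt{mk}/(n\sigma^2)$. It suffices to prove the bound separately at the radii $c_q(1\wedge x)$ and $c_q(1\wedge y)$.

\emph{A known link.} Let $f(Z)=\sigma\sum_{r\le R}Z_{rr}$. Then $\sigma_R(A)=\sigma$ and $\EE f^4=3R^2\sigma^4\le1$. Also
\[
\KL(Q_a\|Q_b)=\tfrac12n\sigma^2\|\Theta_a-\Theta_b\|_F^2\le2n\sigma^2h^2 .
\]
Lemma~\ref{lem:test} with $h=c(1\wedge x)$ gives the first radius.

If $m\le C_qk$, then $y\le C_qx^2$, so $1\wedge y\le C_q(1\wedge x)$ and we are done. We may thus assume that $m/k$ exceeds a large constant depending on $q$. Put
\[
p'=\lfloor p/q\rfloor,\qquad t=p'R,\qquad m'=p't^{q-1}.
\]
Then $c_qm\le m'\le t^q$. In particular, we may assume $m'\ge16R$, $m'\ge32\log(2/\delta)$ and $t\ge5$.

\emph{A random link.} Choose $q$ disjoint groups of $p'$ rows of $Z=X\Theta$, and vectorize them as $z_1,\dots,z_q\in\RR^t$. Write $z_l=\rho_lu_l$ with $\rho_l=\|z_l\|_2/\sqrt t$. All the variables $\rho_l$ and $u_l$ are independent, $\|u_l\|_2^2=t$, and $\EE u_lu_l^\T=I_t$. Define
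\[
f_G(Z)=\ip{G}{u_1\otimes\cdots\otimes u_q},
\]
where the tensor $G$ has i.i.d.\ $\mathcal N(0,\gamma^2)$ entries and $\gamma^2=4\cdot3^q(q-1)!\,\sigma^2/m'$. We use $u_l$ instead of $z_l$ so that, after averaging over $G$, the variance of a response carries no information about $\Theta$.

\emph{Membership in the class.} Let $G_{(1)}$ be the $m'\times R$ unfolding of $G$ whose column index is the filter index of the first factor. The singular values of a standard Gaussian $m'\times R$ matrix lie within $\sqrt R+w$ of $\sqrt{m'}$ with probability at least $1-2e^{-w^2/2}$ \citep[Theorem II.13]{DS}. Take $w=\sqrt{m'}/4$. With probability at least $1-\delta$, all singular values of $G_{(1)}$ lie in $[\gamma\sqrt{m'}/2,\,3\gamma\sqrt{m'}/2]$. Fix such a $G$.

Since $\EE\rho_l^4\ge1$, independence and hypercontractivity give
\[
\|f_G\|_{L^4}\le\|\ip G{z_1\otimes\cdots\otimes z_q}\|_{L^4}\le3^{q/2}\|G\|_F\le C_q\sigma\sqrt R\le1 .
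\]
Next, $\EE u_lz_l^\T=\mu I_t$ with $\mu=\EE\rho_l$. H\"older's inequality gives $\mu\ge(\EE\rho_l^4)^{-1/2}\ge3^{-1/2}$. Consider the rows of $S_q(X)$ whose patch indices $i_1,\dots,i_q$ lie in groups $1,\dots,q$ respectively. Their entries are the products $X_{i_1l_1}\cdots X_{i_ql_q}$. The matrix $X-Z\Theta^\T$ has independent centered rows and is independent of $Z$. So the corresponding rows of $A$ form the matrix
\[
\frac{\mu^q}{\sqrt{(q-1)!}}\;\big\{I_{p'}\otimes(I_{p'}\otimes\Theta)^{\otimes(q-1)}\big\}\,G_{(1)}\Theta^\T .
\]
Its $R$-th singular value is at least $\sigma$, by the choice of $\gamma$. Hence $(f_G,\Theta)$ lies in $\mathcal P_q(\sigma)$ for every $\Theta$.

\emph{The divergence.} Under $Q_a$, given the inputs, the response vector is $\mathcal N(0,\Sigma_a)$ with
\[
(\Sigma_a)_{ii'}=\mathbf 1\{i=i'\}+\gamma^2\prod_{l=1}^q\ip{u_l(X_i\Theta_a)}{u_l(X_{i'}\Theta_a)} .
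\]
The sum of the two divergences between $\mathcal N(0,\Sigma_a)$ and $\mathcal N(0,\Sigma_b)$ equals $\frac12\|\Sigma_a^{-1/2}(\Sigma_a-\Sigma_b)\Sigma_b^{-1/2}\|_F^2$. As $\Sigma_a,\Sigma_b\succeq I$, we get $\KL(Q_a\|Q_b)\le\frac12\EE\|\Sigma_a-\Sigma_b\|_F^2$.

The diagonal of $\Sigma_a-\Sigma_b$ is zero. Let $u=u_1(X\Theta_a)$, $u'=u_1(X\Theta_b)$ and $\beta=\|\EE uu'^\T\|_F^2\in[0,t]$. By independence across groups and observations, each off-diagonal entry has second moment $2\gamma^4(t^q-\beta^q)$. Therefore
\begin{equation}\label{eq:kl}
\KL(Q_a\|Q_b)\le n^2\gamma^4\,q\,t^{q-1}(t-\beta).
\end{equation}
With $\Delta=\EE\|u-u'\|_2^2$, we have
\[
\beta\ge(\tr\EE uu'^\T)^2/t=(t-\Delta/2)^2/t\ge t-\Delta .
\]
Let $z,z'$ be the Gaussian vectors underlying $u,u'$. Then $\|u-u'\|_2\le2\sqrt t\,\|z-z'\|_2/\|z\|_2$. Moreover,
\[
\EE\|z-z'\|_2^4\le3(\EE\|z-z'\|_2^2)^2\le3(4p'h^2)^2,\qquad\EE\|z\|_2^{-4}=\frac1{(t-2)(t-4)} .
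\]
Cauchy--Schwarz and $t\ge5$ give $\Delta\le80p'h^2$. Substituting in \eqref{eq:kl},
\[
\KL(Q_a\|Q_b)\le80q\,n^2\gamma^4m'h^2\le C_q\,n^2\sigma^4h^2/m .
\]
Lemma~\ref{lem:test} with $h=c_q(1\wedge y)$ gives the second radius.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:spectral}}

We first bound the bias and the fluctuation of a truncated mean.

\begin{lemma}\label{lem:trunc}
Let $a\le N$, and let $W'$ be an $a\times d$ random matrix with $\EE\ip{W'}V^2\le\kappa\|V\|_F^2$ for all $V$. Let $T$ be the truncated mean \eqref{eq:trunc} of $\nu$ i.i.d.\ copies. Then $\|\EE T-\EE W'\|_F\le\sqrt{\kappa d\ell/\nu}$. With probability at least $39/40$,
\[
\|T-\EE W'\|_{\op}\le4\sqrt{\kappa(a+d)\ell/\nu}.
\]
\end{lemma}

\begin{proof}
Since $\EE\|W'\|_F^2\le\kappa ad$, an observation is discarded with probability at most $d\ell/\nu$. Cauchy--Schwarz, applied in each direction $V$, gives the bound on the bias.

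The centered truncated summands have operator norm at most $b=2\sqrt{\kappa(a+d)\nu/\ell}$. We have $\|\EE W'W'^\T\|_{\op}\le\kappa d$ and $\|\EE W'^\T W'\|_{\op}\le\kappa a$, so the matrix variance of their sum is at most $v=\nu\kappa(a+d)$. The matrix Bernstein inequality \citep[Theorem 6.1.1]{Tropp} states that
\[
\PP\{\nu\|T-\EE T\|_{\op}\ge w\}\le(a+d)\exp\Big(-\frac{w^2/2}{v+bw/3}\Big).
\]
For $w=3\sqrt{v\ell}$, the right side is $(a+d)e^{-3\ell/2}\le1/40$. Adding the bias completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:spectral}}]
We may assume that $\sigma^{-1}\sqrt{\kappa Rd/n'}$ is below a small absolute constant. By \eqref{eq:bessel}, we then have $n\ge2g$ and $\nu/\ell\ge cn'$. In particular, we may assume $x:=\sigma^{-1}\sqrt{\kappa Rd\ell/\nu}\le1/10$.

Consider one run, with output $\Theta'$. Let $M=A\Theta$ and $E=(T-A)\Theta$, and let $U$ be as in Lemma~\ref{lem:cert}. We have $\EE\|U^\T(T-\EE T)\Theta\|_F^2\le\kappa R^2/\nu$. By Markov's inequality and Lemma~\ref{lem:trunc}, except with probability $1/10+1/40$,
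\[
\|U^\T E\|_F\le\sqrt{\frac{10\kappa R^2}{\nu}}+\sqrt{\frac{\kappa d\ell}{\nu}}\le5x\sigma\le\frac\sigma2,\qquad
\|E\|_{\op}\le4\sqrt{\frac{\kappa(N+d)\ell}{\nu}} .
\]

Condition on $O$. The matrices $O^\T W_i$ have mean $B=O^\T A$, have at most $d$ rows, and satisfy the same moment bound. Except with probability $1/40$, their truncated mean $\hat B$ satisfies $\|\hat B-B\|_{\op}\le\varepsilon:=4\sqrt{2\kappa d\ell/\nu}$. Since $B$ has rank at most $R$,
\[
\|B(I-\Theta'\Theta'^\T)\|_{\op}\le\varepsilon+\sigma_{R+1}(\hat B)\le2\varepsilon .
\]
Each test matrix $V$ in Lemma~\ref{lem:cert} has rank at most $R$. Its columns lie in the range of $O$, because $M+E=T\Theta$. Therefore
\[
\ip AV=\ip{B(I-\Theta'\Theta'^\T)}{O^\T V}\le2\varepsilon\sqrt R\,\|V\|_F\le Cx\sigma\|V\|_F .
\]
By Lemma~\ref{lem:cert}, with probability at least $3/4$,
\[
\dist(\Theta,\Theta')\le Cx\bigg(1+\frac1\sigma\sqrt{\frac{\kappa(N+d)\ell}{\nu}}\bigg)\le r:=C\bigg(x+\frac{\kappa\ell\sqrt{NRd}}{\nu\sigma^2}\bigg).
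\]

By Hoeffding's inequality, more than half of the $g$ outputs are within $r$ of $\Theta$ with probability at least $1-e^{-g/8}\ge1-\delta$. On this event the selected ball has radius at most $2r$ and contains one of those outputs. Hence $\dist(\Theta,\tilde\Theta)\le3r$, which proves \eqref{eq:spec}.

This argument used only the moment bound and the representation $A=M\Theta^\T$ with $\sigma_R(M)\ge\sigma$. Given $\Theta_0$, the matrices $J(\Theta_0)^\T W_i$ have $m$ rows and satisfy the same moment bound. By Lemma~\ref{lem:stein}, their mean is $\{J(\Theta_0)^\T J(\Theta)\}\{J(\Theta)^\T M\}\Theta^\T$, and $\sigma_R(J(\Theta)^\T M)\ge\sigma$. By \eqref{eq:sin}, $\sigma_R(\Theta_0^\T\Theta)\ge\sqrt3/2$. So all singular values of $J(\Theta_0)^\T J(\Theta)$ are at least $(\sqrt3/2)^{q-1}$. The argument therefore applies with $m$ in place of $N$ and $(\sqrt3/2)^{q-1}\sigma$ in place of $\sigma$.
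\end{proof}

\end{document}
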